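\documentclass{amsart}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,booktabs,hyperref}
\usepackage[round, authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}

\title[Sharp logarithmic rates for softmax policy gradient]{Sharp logarithmic rates for entropy-regularized softmax policy gradient with orthonormal features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

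\begin{abstract}
Chen, \v{S}i\v{s}ka and Szpruch proved that entropy-regularized policy gradient with log-linear policies converges linearly under exact $Q$-realizability.
Their rate depends on the instance, and they left open the effect of an approximation error.
We determine the worst case for a bandit with bounded cost, orthonormal features and a fixed temperature $\tau$, started from the reference policy.
After time $t$ and with approximation error $\varepsilon$, the worst-case KL divergence from the optimal policy is of exact order $1/\log^2\min\{t,1/\varepsilon\}$.
For $\tau\le1$ the prefactor is $e^{2/\tau}$, up to absolute constants.
The upper bound holds in every dimension, and the lower bound uses three features.
In particular, an exponentially small error can trap the flow permanently, and constant accuracy can take time doubly exponential in $1/\tau$.
Good conditioning can itself be the obstacle: we give a policy class for which every well-conditioned basis needs exponential time, while an ill-conditioned basis needs only polynomial time.
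\end{abstract}

\maketitle

\section{Introduction}

\textbf{Overview:}
Log-linear softmax policies, $\pi_\theta(\dd a|s)\propto\exp\langle\theta,g(s,a)\rangle\,\mu(\dd a)$, are the simplest policies that share parameters between actions.
\citet{chen2026} study the gradient flow $\dot\theta=-\nabla V_\tau^{\pi_\theta}$ of the entropy-regularized value over this class.
They assume that the $Q$-functions are linear in $g$ up to a baseline, and that linear combinations of the features attain their maxima on null sets.
They then prove
\begin{equation}\label{eq:source}
V_\tau^{\pi_{\theta_t}}-V_\tau^*\le e^{-t/C_{\theta_0}}\big(V_\tau^{\pi_{\theta_0}}-V_\tau^*\big).
\end{equation}
Their constant is polynomial in $1/\lambda$, where $\lambda$ is the smallest eigenvalue of the initial Fisher matrix.
It is exponential in a bound $R$ on the log densities along the flow.
They obtain $R$ by compactness and note that the natural policy gradient needs no such argument.
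They also leave open how an error in the realizability assumption would affect convergence.

One may hope that the factor $e^R$ comes only from the proof.
The hope is strongest when there is a single state, the temperature is high and the features are orthonormal, as the trigonometric features of \citet[Example~1]{chen2026} are.
The initial and optimal policies then have log densities close to zero, and the Fisher matrix is nearly a multiple of the identity at both of them.
We show that even here $R$ can be of order $\lambda^{-1/2}$, and that the flow can stall for a time $e^{\Omega(R)}$.
The same construction shows how little approximation error the method tolerates.

\textbf{Outline of the argument to obtain the lower bound:}
Write the parameter as $(x,y,z)$, and let the optimum lie on the $x$-axis.
Four common actions carry almost all the mass and depend only on $(x,y)$.
Their Fisher matrix varies with the parameter, so $y$ leaves zero for a while before it returns.
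Two rare actions have logits $12M(z\pm y)$, with $M$ large.
The KL penalty keeps these logits below $3\log M$, so the two actions act as walls that enforce $z\le-|y|$.
The excursion of $y$ therefore pushes $z$ down by an amount independent of $M$.

When $y$ returns to zero, the walls do not pull $z$ back, because their probabilities are now $e^{-\Omega(M)}$.
A third rare action, of mass $M^{-2}$, has a logit close to $Mz$.
Its mass makes the features orthonormal, and its disappearance costs about $M^{-2}$ in KL divergence.
This gap persists for a time $e^{\Omega(M)}$.
An approximation error of size $e^{-\Omega(M)}$ outweighs the remaining restoring force and makes the gap permanent.

\textbf{Key differences with the tabular case:}
In a tabular bandit the flow obeys a maximum principle: the largest logit error cannot increase and the smallest cannot decrease.
The log densities then stay below $4/\tau$ in absolute value, so nothing of the above kind happens at a fixed temperature.
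With shared parameters, only a mean-square norm of the error is monotone.
The flow can move an error that is spread over all actions onto a set of measure $M^{-2}$, where it has depth of order $M$.
Our upper bound shows that nothing worse can happen.

\textbf{Literature review:}
\citet{mei2020} proved linear convergence of entropy-regularized softmax policy gradient in the tabular case.
\citet{li2021} gave exponential lower bounds for the unregularized tabular method, using many states and a long horizon.

The closest lower bound is due to \citet[Section~2.1]{huang2026}.
They construct a tabular bandit in which the probability of the best action collapses, so that $\exp(\Omega(\delta^{-1/2}))$ steps are needed to come within $\delta$ of the best \emph{unregularized} return.
That accuracy requires a temperature of order at most $\delta$, and their remedy combines strong regularization with resets of the reference policy.
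Our examples show a similar collapse for the \emph{regularized} objective at any fixed temperature, however high.
At low temperature they give a doubly exponential bound.
For log-linear policies in a realizable bandit, \citet[Appendix~B.2]{huang2026} prove convergence by showing that the iterates remain in a ball.
We use this idea in Lemma~\ref{lem:ball} and as the first step of our upper bound.
The truncation in the second step is modelled on weak Poincar\'e inequalities \citep{rockner2001}.

Without regularization, \citet{mei2023} and \citet{lin2025} show that the approximation error does not characterize convergence with linear features.
For the natural policy gradient, \citet{agarwal2021} and \citet{cayci2024} give guarantees that are polynomial in the approximation error, under distribution-shift conditions.
To our knowledge, no lower bound was known for \eqref{eq:source} with orthonormal features at a fixed temperature.

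\textbf{Main contributions of this paper:}
\begin{enumerate}
\item We find the optimal dimension-free dependence on time and approximation error in bandits (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We show that constant accuracy can take time doubly exponential in $1/\tau$ (Theorem~\ref{thm:cold}).
\item We show that in the worst bandit both $R$ and $\log C_{\theta_0}$ are of order $\lambda^{-1/2}$ (Corollary~\ref{cor:constant}).
\item We show that every well-conditioned basis of a policy class can be exponentially slower than an ill-conditioned one (Theorem~\ref{thm:basis}).
\end{enumerate}

\section{Formulation and main results}

We use the model of \citet{chen2026} with one state and any discount factor $\gamma\in[0,1)$.
Lower bounds for this model are lower bounds for their general setting.
The action space $A$ is compact and Polish, and $\mu$ is a probability measure with full support.
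The cost satisfies $|c|\le1$, and the features $g:A\to\R^p$ are continuous with $\|g\|\le1$.
Let $\pi_\theta\propto e^{\theta\cdot g}\mu$ and $\pi^*\propto e^{-c/\tau}\mu$.
The value is $V_\tau^\pi=(\E_\pi c+\tau\KL(\pi|\mu))/(1-\gamma)$, so
\[
V_\tau^{\pi_\theta}-V_\tau^*=\frac{\tau}{1-\gamma}J(\theta),\qquad J(\theta):=\KL(\pi_\theta|\pi^*).
\]

Let $\Sigma=\Cov_\mu(g)$ be the Fisher matrix at $\theta=0$.
We assume that its smallest eigenvalue $\lambda$ is positive, and we write $\kappa$ for its condition number.
The features are \emph{orthonormal} if $\Sigma=\lambda I$.
We study
\begin{equation}\label{eq:flow}
\dot\theta_t=-\lambda^{-1}\nabla J(\theta_t),\qquad\theta_0=0.
\end{equation}
Time $t$ in \eqref{eq:flow} is time $(1-\gamma)t/(\tau\lambda)$ in \eqref{eq:source}.
With this unit, multiplying $g$ by a scalar does not change the policies along the flow.

\begin{assumption}[$\varepsilon$-realizability]\label{as:real}
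There are $\theta^\circ\in\R^p$ and $b\in\R$ with $|\theta^\circ\cdot g+b+c/\tau|\le\varepsilon$ on $A$.
\end{assumption}

\begin{assumption}\label{as:null}
For every $v\ne0$, the set of maximizers of $v\cdot g$ is $\mu$-null.
\end{assumption}

Here $Q_\tau^\pi=c+\gamma V_\tau^\pi$.
For $\varepsilon=0$ these are therefore exactly Assumptions~1 and~2 of \citet{chen2026}, under which \eqref{eq:source} holds.

Hoeffding's lemma gives two benchmarks.
First, $J(\theta^\circ)\le\varepsilon^2/2$.
Second, if $\varepsilon=0$, the natural gradient flow is $\dot\theta=\theta^\circ-\theta$, and it achieves $J\le e^{-2t}/(2\tau^2)$ in every basis.

\subsection*{Time and approximation error}

\begin{theorem}[Dimension-free upper bound]\label{thm:upper}
Let Assumption~\ref{as:real} hold and put $N=\min\{t,1/\varepsilon\}$.
If $\log N\ge60\sqrt\kappa\,(1+1/\tau)e^{1/\tau}$, then
\[
J(\theta_t)\le\frac{1300\,\kappa\,e^{2/\tau}}{\log^2N}.
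\]
\end{theorem}

For orthonormal features this is sharp in $t$ and in $\varepsilon$, and also in $\tau$ when $\tau\le1$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $\tau>0$ there are $c_1,N_0>0$, which are absolute constants for $\tau\le1$, with the following property.
Let $N\ge N_0$ and $\log N\ge e^{1/\tau}$.
Then there are three orthonormal features satisfying Assumption~\ref{as:null}, with $\lambda\ge c_1/\log^2N$, for which
\begin{equation}\label{eq:lower}
J(\theta_t)\ge\frac{c_1e^{2/\tau}}{\log^2N}
\end{equation}
holds
\begin{itemize}
\item[(a)] for all $t\le N$, for a cost that is exactly realizable;
\item[(b)] for all $t\ge0$, for a cost that is $(1/N)$-realizable.
\end{itemize}
In case \textup{(b)}, $J$ has a local minimum at which \eqref{eq:lower} holds.
\end{theorem}

\begin{theorem}[Low temperature]\label{thm:cold}
Fix $\alpha\in(0,1/3]$.
For all sufficiently small $\tau$, statements \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:lower} hold with $N=\exp(e^{(1-\alpha)/\tau})$ and with \eqref{eq:lower} replaced by
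\[
(1-\gamma)\big(V_\tau^{\pi_{\theta_t}}-V_\tau^*\big)\ge\alpha/2 .
\]
\end{theorem}

By Theorem~\ref{thm:upper}, with orthonormal features and $\varepsilon=0$, any fixed accuracy is reached by time $\exp(e^{(1+o(1))/\tau})$.
The constant in the inner exponent is therefore sharp as $\alpha\to0$.

\begin{corollary}[The constant in the linear rate]\label{cor:constant}
Fix $\tau$ and $\gamma$.
Consider exactly realizable bandits that satisfy Assumption~\ref{as:null} and have a given $\lambda$.
Let $C_{\theta_0}$ be the least constant for which \eqref{eq:source} holds with $\theta_0=0$, and let $R=\sup_t\|\log(\dd\pi_{\theta_t}/\dd\mu)\|_\infty$.
As $\lambda\to0$, the suprema of $R$ and of $\log C_{\theta_0}$ are both $\Theta(\lambda^{-1/2})$.
Three orthonormal features attain this order.
\end{corollary}

\subsection*{The choice of basis}

The bases of the policy class generated by a map $\Phi:A\to\R^p$ are the maps $g=W\Phi$ with $W$ invertible and $\|g\|\le1$.
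Choosing a basis is the same as choosing a fixed preconditioner.

\begin{theorem}[Every well-conditioned basis can be slow]\label{thm:basis}
Fix $\tau>0$ and $\bar\kappa\ge1$.
There are $c_0,C>0$ such that for every large $M$ there is a three-dimensional policy class, satisfying Assumption~\ref{as:null}, with the following properties.
\begin{itemize}
\item[(a)] There are two exactly realizable costs $\pm c$, both with $|\log(\dd\pi^*/\dd\mu)|\le1/2$.
In every basis with $\kappa\le\bar\kappa$, one of them gives $J(\theta_t)\ge M^{-2}/8$ for all $t\le e^{c_0M}$.
\item[(b)] There is a basis, with $\kappa$ and $1/\lambda$ of order $M^2$, in which $J(\theta_t)\le e^{-t/C}J(0)$ for every exactly realizable cost.
\end{itemize}
\end{theorem}

In the time unit of \eqref{eq:source}, the basis in (b) has $C_{\theta_0}=O(M^2)$, while every basis in (a) has $C_{\theta_0}\ge e^{\Omega(M)}$.

\subsection*{The example behind the lower bounds}

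\begin{example}\label{ex:main}
The parameters are a large number $M$, together with
\[
\beta\in(0,\tfrac18],\quad B\in[0,3\log M],\quad\eta\in(0,\tfrac1M],\quad\sigma\in\{-1,1\},\quad\iota\in\{0,1\}.
\]
Let $A_0=\{-1,1\}^2$ and $A_1=\{a_+,a_-,a_*\}$.
Define masses and vectors on these seven points as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
action $a$ & mass $\mu_a$ & vector $\phi(a)$\\
\midrule
$(a_1,a_2)\in A_0$ & $(1-M^{-2}-2M^{-3})/4$ & $5^{-1/2}(2a_1+a_2,\ 2a_2-a_1,\ 0)$\\
$a_\pm$ & $M^{-3}$ & $12M\,(0,\ \pm1,\ 1)$\\
$a_*$ & $M^{-2}$ & $(B/\beta,\ 0,\ M)$\\
\bottomrule
\end{tabular}
\end{center}
Let $A=(A_0\cup A_1)\times[-\sqrt3,\sqrt3]^3$, and let $\mu$ be the product of these masses with the uniform law on the cube.
Put
\[
\Phi(a,\omega)=\phi(a)+\eta\omega,\qquad
-c(a,\omega)/\tau=\sigma\beta\,\Phi_1(a,\omega)-\iota\eta\,\omega_3+\text{const},
\]
where the constant centers the range of $c$ at zero.

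A nonzero combination of the coordinates of $\Phi$ is a nonconstant affine function on each of the seven cubes.
Hence Assumption~\ref{as:null} holds in every basis.
The cost is exactly realizable if $\iota=0$, and it is $\sqrt3\,\eta$-realizable if $\iota=1$.
The oscillation of $c/\tau$ is at most $B+3\beta+4\eta$.
A direct computation gives
\begin{equation}\label{eq:cov}
\Sigma_\Phi:=\Cov_\mu(\Phi)=I+O_\beta(M^{-1}\log M).
\end{equation}
For large $M$, the map $g=(20M)^{-1}\Sigma_\Phi^{-1/2}\Phi$ is thus an orthonormal basis with $\|g\|\le1$ and $\lambda=(20M)^{-2}$.
\end{example}

\begin{proposition}\label{prop:main}
Fix $\beta\in(0,1/8]$ and $\bar\kappa\ge1$.
There are $c_0\in(0,1)$ and $M_0$ such that the following holds in Example~\ref{ex:main} for $M\ge M_0$ and $\eta=e^{-c_0M}$.
Take a basis with $\kappa\le\bar\kappa$, and suppose that either
\begin{itemize}
\item[(I)] $B=0$ and $\sigma$ is suitably chosen, depending on the basis; or
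\item[(II)] the basis is orthonormal and $\sigma=1$.
\end{itemize}
Then $R\ge c_0M$, and
\begin{equation}\label{eq:plateau}
J(\theta_t)\ge\tfrac12\log\big(1+\tfrac12e^BM^{-2}\big)
\end{equation}
for all $t\le e^{c_0M}$ if $\iota=0$, and for all $t\ge0$ if $\iota=1$.
If $\iota=1$, then $J$ also has a local minimum satisfying \eqref{eq:plateau}.
\end{proposition}

The action space of Example~\ref{ex:main} is disconnected, but this is not essential.

\begin{corollary}\label{cor:trig}
In Theorems~\ref{thm:lower} and~\ref{thm:cold} one can take $A=[0,1]$ with Lebesgue measure and three trigonometric polynomials as features.
\end{corollary}

The lower bounds also cover the simplex features of \citet[Assumption~3]{chen2026}.
Let $U$ be a linear isometry from $\R^3$ onto $\mathbf 1^\perp\subset\R^4$.
Then $\frac14(\mathbf 1+Ug)$ satisfies that assumption, and its gradient flow visits the same policies sixteen times more slowly.

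\section{Proofs}

\subsection{Basic identities}

Let $\ell_\theta=\log(\dd\pi_\theta/\dd\pi^*)$ and $G(\theta)=\Cov_{\pi_\theta}(g)$.
The score has mean zero, so $\nabla J(\theta)=\Cov_{\pi_\theta}(g,\ell_\theta)$.
Under Assumption~\ref{as:real}, the function $(\theta-\theta^\circ)\cdot g-\ell_\theta$ is within $\varepsilon$ of a constant.
With $v_t=\Var_{\pi_{\theta_t}}(\ell_{\theta_t})$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fejer}
\frac{\dd}{\dd t}\,\lambda\|\theta_t-\theta^\circ\|^2
=-2\Cov_{\pi_{\theta_t}}\big((\theta_t-\theta^\circ)\cdot g,\ \ell_{\theta_t}\big)
\le-2v_t+2\varepsilon\sqrt{v_t}.
\end{equation}
The right side is at most $\varepsilon^2/2$, so the flow exists for all time.
The objective $J$ is nonincreasing along it.

\begin{lemma}\label{lem:ball}
Let $\varepsilon=0$ and $r_0=\|\theta^\circ\|$.
Then $r_0\le1/(\tau\sqrt\lambda)$, $R\le4r_0$, and $J(\theta_t)\le\exp(-2e^{-12r_0}t)\,J(0)$.
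\end{lemma}

\begin{proof}
We have $\lambda r_0^2\le\Var_\mu(c/\tau)\le\tau^{-2}$.
By \eqref{eq:fejer}, the flow stays in the ball of radius $r_0$ about $\theta^\circ$.
On this ball the log densities are bounded by $2\|\theta\|\le4r_0$, and therefore $e^{-4r_0}\Sigma\preceq G\preceq e^{4r_0}\Sigma$.
Put $d=\theta-\theta^\circ$, so that $\nabla J=G(\theta)d$.
Then
\[
\|\nabla J\|^2\ge e^{-8r_0}\lambda\,d^\top\Sigma d,\qquad
J=\int_0^1s\,d^\top G(\theta^\circ+sd)\,d\;\dd s\le\tfrac12e^{4r_0}d^\top\Sigma d .
\]
Hence $\dot J=-\lambda^{-1}\|\nabla J\|^2\le-2e^{-12r_0}J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\xi=(1-c)/\tau\in[0,2/\tau]$ and $Z^*=\E_\mu e^\xi\ge1$, so that $\dd\pi^*/\dd\mu=e^\xi/Z^*$.
Let $m=\min\{1+\tau^{-2},Z^*\}\ge1$.
Since $\xi^2\le e^\xi$, we have $\Var_\mu\xi\le m$.
Since $\varepsilon\le1/N\le1$, it follows that $\lambda\|\theta^\circ\|^2\le\Var_\mu(\theta^\circ\cdot g)\le4m$.

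\medskip\noindent\textbf{Step 1: a time at which the variance is small.}
Let $\bar v=4m/N$.
Then $4\varepsilon^2\le\bar v\le1/2$.
While $v_t>\bar v$, the derivative in \eqref{eq:fejer} is less than $-\bar v$.
So there is a first time $t_0\le N$ with $v_{t_0}\le\bar v$, and $\lambda\|\theta_{t_0}-\theta^\circ\|^2\le4m$.
Write $\pi=\pi_{\theta_{t_0}}$, $k=J(\theta_{t_0})$ and $h=\ell_{\theta_{t_0}}-k$.
Then
\[
\E_\pi h=0,\qquad\E_\pi h^2\le\bar v,\qquad\Var_\mu h\le8\kappa m+2\varepsilon^2\le10\kappa m,\qquad k\le J(0)\le\log Z^* .
\]
As $J$ is nonincreasing, it suffices to bound $k$.

\medskip\noindent\textbf{Step 2: the set of suppressed actions is small.}
Let $L=\frac12\log N$, $D_1=\{h<-L\}$ and $D_2=\{|h|\le1\}$.
Chebyshev's inequality gives $\pi(D_2)\ge1/2$.
On $D_2$ we have $\dd\pi/\dd\mu=e^{k+h+\xi}/Z^*\le e^{1+2/\tau}$, so $\mu(D_2)\ge\frac12e^{-1-2/\tau}$.

On at least one of $D_1$ and $D_2$, the function $h$ differs everywhere from $\E_\mu h$ by at least $(L-1)/2\ge L/4$.
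Therefore
\[
\min\{\mu(D_1),\mu(D_2)\}\le160\,\kappa m/L^2<\tfrac12e^{-1-2/\tau},
\]
where the last inequality uses the hypothesis on $N$.
The minimum must then be $\mu(D_1)$.
Since $m\le Z^*$, we obtain
\[
\pi^*(D_1)\le160\,\kappa e^{2/\tau}/L^2\le1/2 .
\]

\medskip\noindent\textbf{Step 3: the remaining actions.}
For $h\ge-L$ we have $e^{-h}\le1-h+e^Lh^2/2$, and the right side is nonnegative for all $h$.
Thus
\[
1-\pi^*(D_1)=e^{-k}\,\E_\pi\big[e^{-h}\mathbf 1_{\{h\ge-L\}}\big]\le e^{-k}(1+e^L\bar v/2).
\]
Taking logarithms gives $k\le e^L\bar v/2+2\pi^*(D_1)$.
Finally, $e^L\bar v/2=2me^{-L}\le2e^{2/\tau}/L^2$.
Hence $k\le322\,\kappa e^{2/\tau}/L^2\le1300\,\kappa e^{2/\tau}/\log^2N$.
\qed

\subsection{The flow in Example~\ref{ex:main}}

For a basis $g=W\Phi$, use the coordinates $w=W^\top\theta=(x,y,z)$, in which the logit is $w\cdot\Phi$.
Then \eqref{eq:flow} becomes $K\dot w=-\nabla_wJ$, with $K=\lambda(W^\top W)^{-1}$.
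The eigenvalues of $W\Sigma_\Phi W^\top$ lie in $[\lambda,\kappa\lambda]$, which gives $\kappa^{-1}\Sigma_\Phi\preceq K\preceq\Sigma_\Phi$.
By \eqref{eq:cov}, for large $M$ the matrix $K$ belongs to the compact set
\[
\mathcal K=\{K=K^\top:(2\bar\kappa)^{-1}I\preceq K\preceq2I\}.
\]
In case (II), $K=\Sigma_\Phi\to I$ as $M\to\infty$.

Put $w^*=(\sigma\beta,0,0)$.
On the seven points define
\[
f_a=w\cdot\phi(a),\quad f_a^*=w^*\cdot\phi(a),\quad u_a=f_a-f_a^*,\quad
Z=\sum_a\mu_ae^{f_a},\quad\pi_a=\mu_ae^{f_a}/Z .
\]
From now on, $\pi$, $\mu$ and $\pi^*$ denote the marginals on these seven points, and $\bar u=\E_\pi u$.

The current and optimal policies are both products over $a,\omega_1,\omega_2,\omega_3$.
Hence $J=\KL(\pi|\pi^*)+J_\omega$, where $J_\omega\ge0$ and $J_\omega(0)=O(\eta^2)$.
The gradient $Y=\nabla J_\omega$ is
\begin{equation}\label{eq:Y}
Y_i(w)=\eta^2\,\varsigma(\eta w_i)\,\big(w_i-w_i^*+\iota\mathbf 1_{\{i=3\}}\big).
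\end{equation}
Here $\varsigma(s)\in(0,3]$ is the variance of the uniform law on $[-\sqrt3,\sqrt3]$ tilted by $e^{s\omega}$.
The function $\varsigma$ is continuous, and $\varsigma(0)=1$.

Let $q=\pi(A_0)$, and let $\nu_w$ be $\pi$ conditioned on $A_0$.
Put
\[
\bar\phi=\E_{\nu_w}\phi,\qquad\Gamma(w)=\Cov_{\nu_w}(\phi),\qquad F(w)=\KL(\nu_w|\nu_{w^*}).
\]
These depend only on $(x,y)$, and $\nabla F=\Gamma(w)(w-w^*)$.
We have $\bar\phi_3=0$ and $\|\bar\phi\|\le\sqrt2$.
The third row and column of $\Gamma$ vanish, and its upper $2\times2$ block is positive definite.
Splitting $\Cov_\pi(\phi,u)=\sum_a\pi_a(u_a-\bar u)(\phi(a)-\bar\phi)$ between $A_0$ and $A_1$ gives
\begin{equation}\label{eq:split}
K\dot w=-q\nabla F(w)-\sum_{a\in A_1}\pi_a(u_a-\bar u)(\phi(a)-\bar\phi)-Y(w).
\end{equation}

We compare this with the \emph{free flow} $\hat w^\sigma$, which solves $K\dot w=-\nabla F(w)$ from $0$.
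The free flow is bounded, because its distance to $w^*$ in the norm $\|v\|_K=(v^\top Kv)^{1/2}$ is nonincreasing.
Given $t_1>0$, let
\[
\mathcal C=\{w:z+|y|\le0\},\qquad d_\sigma(K)=\max_{0\le t\le t_1}\dist(\hat w^\sigma_t,\mathcal C).
\]

\begin{lemma}[The free flow hits a wall]\label{lem:curve}
For every $t_1>0$ we have $\min_{K\in\mathcal K}(d_1(K)+d_{-1}(K))>0$ and $d_1(I)>0$.
\end{lemma}

\begin{proof}
The symmetry $a\mapsto-a$ of $A_0$ shows that $\Gamma$ is even, so $\hat w^{-1}=-\hat w^{1}$.
Suppose that $d_1(K)=d_{-1}(K)=0$.
Then on $[0,t_1]$ the path $\hat w^1$ lies in $\mathcal C\cap(-\mathcal C)$, which is the $x$-axis.
The first two equations of the free flow become
\[
K_{11}\dot x=\Gamma_{11}(\beta-x),\qquad K_{21}\dot x=\Gamma_{21}(\beta-x).
\]
Since $\dot x(0)>0$, the ratio $\Gamma_{21}/\Gamma_{11}$ is constant on an interval $[0,x_1]$ of the $x$-axis, with $x_1>0$.
But $a_1$ and $a_2$ are independent under $\nu_w$, so
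\[
\Gamma_{21}(x,0,0)=\tfrac25\big(\sech^2(x/\sqrt5)-\sech^2(2x/\sqrt5)\big).
\]
This vanishes at $x=0$ and nowhere else, a contradiction.
The functions $d_{\pm1}$ are continuous and $\mathcal K$ is compact, which proves the first claim.
For $K=I$ the free flow has $z\equiv0$.
Hence $d_1(I)=d_{-1}(I)$, and the second claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Constants denoted by $C$ depend only on $\beta$ and $\bar\kappa$.
We work on an interval $[0,T]$, where $T\ge2$ is fixed in Step~4 and does not depend on $M$.
We take $M$ large in terms of $\beta$, $\bar\kappa$ and $T$.
The symbol $o(1)$ denotes a quantity that tends to zero as $M\to\infty$, uniformly in $t\le T$ and in all remaining parameters.
Steps~1--3 use only $\eta\le1/M$.

\medskip\noindent\textbf{Step 1: the KL term confines the flow to the cone.}
By \eqref{eq:Y} we have $(w-w^*)\cdot Y\ge-\eta^2$.
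Thus $\frac{\dd}{\dd t}\frac12\|w-w^*\|_K^2\le-\Var_\pi u+\eta^2$, and so
\begin{equation}\label{eq:apriori}
\|w_t\|\le C\ \text{ on }[0,T],\qquad\int_0^T\Var_\pi u\;\dd t\le C .
\end{equation}
In particular, the logits on $A_0$ are bounded and $Z\ge1/C$.

Let $T'\le T$ be the largest time such that $f_{a_*}\le\frac12\log M$ on $[0,T']$.
We will show that $T'=T$.
On $[0,T']$ we have $\pi_{a_*}\le CM^{-3/2}$.
Since $|f^*_{a_*}|=B\le3\log M$ and $|f^*|\le1$ elsewhere, both $\E_\pi f^*$ and $\E_\mu f^*$ are bounded.
Now
\[
\int_0^t\|\dot w\|_K^2=J(0)-J(w_t)\le\E_\pi f^*-\E_\mu f^*-\KL(\pi|\mu)+C\eta^2 .
\]
Consequently, on $[0,T']$,
\begin{equation}\label{eq:energy}
\KL(\pi|\mu)\le C,\qquad|x_t|\le C_1\sqrt t,
\end{equation}
where $C_1$ depends only on $\beta$ and $\bar\kappa$.

The data-processing inequality gives $\KL(\pi|\mu)\ge\pi_{a_\pm}\log M^3-\log2$, so $\pi_{a_\pm}\le C/\log M$.
It follows that $q=1-o(1)$ and $Z=q^{-1}\sum_{a\in A_0}\mu_ae^{f_a}\le C$.
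Hence $f_{a_\pm}=\log(M^3Z\pi_{a_\pm})\le3\log M$, which says that
\begin{equation}\label{eq:wall}
z+|y|\le\frac{\log M}{4M}\quad\text{on }[0,T'].
\end{equation}
Also, $\bar u=\KL(\pi|\mu)+\log Z-\E_\pi f^*$ is bounded on $[0,T']$.

By \eqref{eq:wall}, $f_{a_*}\le B|x|/\beta+\frac14\log M$.
In case (I) this already gives $T'=T$.
Set $t_1=\min\{1,(\beta/(16C_1))^2\}$.
By \eqref{eq:energy}, $f_{a_*}\le\frac7{16}\log M$ for $t\le\min\{t_1,T'\}$.
So $T'>t_1$ in both cases.

\medskip\noindent\textbf{Step 2: the rare actions only push $z$ in one direction.}
We estimate the sum in \eqref{eq:split} on $[0,T']$.
For the action $a_*$,
\[
\pi_{a_*}|u_{a_*}-\bar u|\le CM^{-2}e^{f_{a_*}}\big(|f_{a_*}|+B+1\big)\le CM^{-3/2}\log M .
\]
Since $\|\phi(a_*)-\bar\phi\|\le CM$, its term is $o(1)$.

For the walls, $u_{a_\pm}=f_{a_\pm}$, and therefore $\pi_{a_\pm}(\bar u-u_{a_\pm})^+\le CM^{-3}$.
Up to $o(1)$, only the positive parts of $u_{a_\pm}-\bar u$ contribute.
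Define
\[
P_t=12M\sum_\pm\pi_{a_\pm}(u_{a_\pm}-\bar u)^+\ge0 .
\]
The vector $\phi(a_\pm)-\bar\phi$ has norm at most $24M$, and its third coordinate is $12M$.
Thus \eqref{eq:split} takes the form
\begin{equation}\label{eq:reduced}
K\dot w=-\nabla F(w)+E_t,\qquad\|E_t\|\le2P_t+o(1),\qquad(E_t)_3=-P_t+o(1).
\end{equation}
Let $\zeta=(K(w-w^*))_3$.
Because $\partial_zF=0$,
\begin{equation}\label{eq:zeta}
\zeta_t=-\sigma\beta K_{31}-\int_0^tP_s\,\dd s+o(1)\quad\text{on }[0,T'].
\end{equation}

\medskip\noindent\textbf{Step 3: the push is bounded below.}
Gr\"onwall's inequality applied to \eqref{eq:reduced} gives
\[
\max_{t\le t_1}\|w_t-\hat w_t^\sigma\|\le C_2\int_0^{t_1}P_s\,\dd s+o(1),
\]
where $C_2$ depends only on $\beta$ and $\bar\kappa$.
By \eqref{eq:wall}, $\dist(w_t,\mathcal C)=o(1)$.
Hence $\int_0^{t_1}P_s\,\dd s\ge d_\sigma(K)/C_2-o(1)$, and \eqref{eq:zeta} yields
\[
\zeta_t\le-\big[\sigma\beta K_{31}+d_\sigma(K)/C_2\big]+o(1)\quad\text{on }[t_1,T'].
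\]
In case (I), the brackets for the two signs add up to $(d_1(K)+d_{-1}(K))/C_2$, and we choose the sign with the larger bracket.
In case (II), the bracket is $d_1(I)/C_2+o(1)$.
By Lemma~\ref{lem:curve}, in both cases there is $\delta\in(0,1/(8\bar\kappa)]$, depending only on $\beta$ and $\bar\kappa$, such that
\begin{equation}\label{eq:down}
\zeta_t\le-2\delta\quad\text{on }[t_1,T'].
\end{equation}
In case (II) we then have $z=\zeta+o(1)\le-\delta$.
So $f_{a_*}\le CB-\delta M<0$ on $[t_1,T']$, and $T'=T$ in this case too.

\medskip\noindent\textbf{Step 4: entry into a box.}
Let $r=\|(x-\sigma\beta,y)\|$.
The map $(x,y)\mapsto\nu_w$ is a homeomorphism onto the positive product laws on $A_0$.
By Pinsker's inequality we can therefore fix $j>0$ such that $F\le j$ implies $r\le\delta/8$.
By \eqref{eq:apriori} we can fix $D\ge5$, independent of $T$, such that $|\zeta_t|\le D-1$ on $[0,T]$.
Define the compact set
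\[
\mathcal D=\{w:F(w)\le j,\ -D\le\zeta\le-\delta\}.
\]
On $[0,T]$ we have $\Var_\pi u\ge q\,(w-w^*)^\top\Gamma(w)(w-w^*)\ge r^2/C$.
By \eqref{eq:apriori}, there is $t_2\in[t_1,T]$ at which $r^2\le C/(T-1)$.
We now fix $T$ so large that this bound implies $F<j$.
Together with \eqref{eq:down}, this places $w_{t_2}$ in the interior of $\mathcal D$, with $\zeta_{t_2}\in[1-D,-2\delta]$.

\medskip\noindent\textbf{Step 5: the flow remains in the box.}
On $\mathcal D$ we have $|\zeta-K_{33}z|\le2r\le\delta/4$, and $(2\bar\kappa)^{-1}\le K_{33}\le2$.
Thus $\|w\|\le C$, $z\le-3\delta/8$ and $z+|y|\le-\delta/4$.
For large $M$ it follows that
\begin{equation}\label{eq:deep}
f_a\le-\delta M/4\quad\text{for all }a\in A_1,\ w\in\mathcal D .
\end{equation}
Set $c_0=\delta/20$ and $\eta=e^{-c_0M}$.
On $\mathcal D$, both $1-q$ and the sum in \eqref{eq:split} are at most $CM^2e^{-\delta M/4}\le\eta^4$ in size.
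Therefore
\[
\dot F=-\nabla F^\top K^{-1}\nabla F+O(\eta^2),\qquad
\dot\zeta=-\eta^2\varsigma(\eta z)(z+\iota)+O(\eta^4).
\]
The gradient of $F$ is bounded away from zero on $\{F=j\}$, so $\dot F<0$ on that face of $\mathcal D$.

If $\iota=0$, then $|\dot\zeta|\le C\eta^2$.
After time $t_2$ the flow thus stays in $\mathcal D$ for a time at least $\delta/(C\eta^2)\ge e^{c_0M}$.

Suppose that $\iota=1$.
On the face $\zeta=-\delta$ we have $|z|\le\frac52\bar\kappa\delta<\frac12$, so $\dot\zeta<0$.
On the face $\zeta=-D$ we have $z\le-2$, so $\dot\zeta>0$.
The vector field points strictly inward on every face, and the flow never leaves $\mathcal D$.
For the same reason, the minimum of $J$ over $\mathcal D$ is not attained on the boundary.
It is therefore a local minimum of $J$.

\medskip\noindent\textbf{Step 6: the objective on the box.}
In both cases $f^*_{a_*}=B$, and $e^{f^*}\le2$ on $A_0$.
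Hence $1/\pi^*(A_0)\ge1+\frac12e^BM^{-2}$.
Let $H$ be the binary entropy function.
The data-processing inequality for the partition $\{A_0,A_1\}$ gives
\[
J\ge q\log\frac1{\pi^*(A_0)}-H(q).
\]
On $\mathcal D$ the quantity $1-q$ is exponentially small in $M$, so \eqref{eq:plateau} holds throughout $\mathcal D$.
Since $J$ is nonincreasing, it also holds before time $t_2$.
Finally, \eqref{eq:deep} and $Z\ge1/C$ give $R\ge\delta M/4-C\ge c_0M$.
\qed

\subsection{Proof of the remaining results}

Throughout, take $\beta=\frac18\min\{1,1/\tau\}$.
We use $B=0$, or $B=2/\tau-1$ when $\tau\le1$.
In either case $B+3\beta+4\eta\le2/\tau$ for large $M$, so $|c|\le1$.
For $\tau\le1$ and $\bar\kappa=1$, the constants $c_0$ and $M_0$ are absolute.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use case (II) of Proposition~\ref{prop:main} with $M=c_0^{-1}\log(2N)$.
Then $e^{c_0M}\ge N$, $\sqrt3\,\eta\le1/N$ and $\lambda=(20M)^{-2}$.
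Take $B=2/\tau-1$ if $\tau\le1$, and $B=0$ otherwise.
Since $M\ge e^{1/\tau}$, we have $B\le2\log M$.
The right side of \eqref{eq:plateau} is then at least
\[
\tfrac18e^BM^{-2}\ge\tfrac18e^{2/\tau-2}M^{-2}.
\]
The choices $\iota=0$ and $\iota=1$ give (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cold}]
Use the same $M$, with $B=2/\tau-1$.
Now $\log M=(1-\alpha)/\tau+O(1)$ and $\log M\ge2/(3\tau)$, so $B\le3\log M$.
By \eqref{eq:plateau},
\[
\tau J\ge\tfrac\tau2(B-2\log M-\log2)=\alpha-O(\tau),
\]
which exceeds $\alpha/2$ for small $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Lemma~\ref{lem:ball} gives $R\le4/(\tau\sqrt\lambda)$ and $C_{\theta_0}\le\frac{1-\gamma}{2\tau\lambda}e^{12/(\tau\sqrt\lambda)}$.
For the lower bounds, use case (II) with $B=\iota=0$ and $M=1/(20\sqrt\lambda)$.
Then $R\ge c_0M$.
Moreover, $J(0)\le2/\tau$, while $J\ge M^{-2}/8$ at time $e^{c_0M}$.
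Hence
\[
C_{\theta_0}\ge\frac{1-\gamma}{\tau\lambda}\cdot\frac{e^{c_0M}}{\log(16M^2/\tau)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
Take $B=\iota=0$.
Part (a) is case (I) of Proposition~\ref{prop:main}, together with $|\log(\dd\pi^*/\dd\mu)|\le3\beta+4\eta\le1/2$.

For (b), let $g=\frac1{20}(\Phi_1,\Phi_2/M,\Phi_3/M)$.
Then $\|g\|\le1$, and by \eqref{eq:cov} both $\kappa$ and $1/\lambda$ are of order $M^2$.
For a realizable cost, $\theta^\circ\cdot g$ has oscillation at most $2/\tau$.
Its average over $A_0\times\{0\}$ is zero, so $|\theta^\circ\cdot g|\le2/\tau$ on $A$.
Evaluating at $(a_\pm,0)$ gives $|\theta_2^\circ|+|\theta_3^\circ|=O(1/\tau)$.
Evaluating on $A_0\times\{0\}$ then gives $|\theta_1^\circ|=O(1/\tau)$.
Thus $r_0=O(1/\tau)$ uniformly in $M$, and Lemma~\ref{lem:ball} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trig}]
Fix one of the instances above.
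Pull $\Phi$ and $c$ back to $[0,1]$ by a measurable map that sends Lebesgue measure to $\mu$, and replace them by their Fej\'er means of order $n$.
Fej\'er summation is linear, fixes constants, does not increase the supremum norm, and converges in $L^1$.
So the bounds on $\Phi$, on $c$ and on the approximation error are preserved.
As $n\to\infty$, the covariance of the features converges to $\Sigma_\Phi$, and $J$ and $\nabla_wJ$ converge uniformly on compact sets.

Orthonormalize the new features as in Example~\ref{ex:main}.
For large $n$, continuous dependence of solutions preserves the lower bound at time $N$, with a smaller $c_1$ in Theorem~\ref{thm:lower}.
It also preserves the entry into the interior of $\mathcal D$.
For $\iota=1$, the strict inequalities on the faces of the compact set $\mathcal D$ persist, so the flow remains trapped.
Every nonzero combination of the new features is a nonconstant trigonometric polynomial, which has finite level sets.
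Hence Assumption~\ref{as:null} holds.
\end{proof}

\section{Conclusion}

The linear rate \eqref{eq:source} cannot be made polynomial in the temperature, the cost bound and the initial Fisher matrix.
Nor can an approximation error be absorbed at a polynomial price that is independent of the features.
For bandits with orthonormal features, the best uniform guarantee is of order $1/\log^2\min\{t,1/\varepsilon\}$.
Some policy classes are exponentially slow in every well-conditioned basis.

Our upper bounds are proved only for one state, and the worst case for general MDPs may be larger.
Our lower bounds concern the gradient flow, and they do not address adaptive step sizes.
The degree of the polynomials in Corollary~\ref{cor:trig} is not controlled, so we claim nothing about the particular bases in the examples of \citet{chen2026}.
It remains open whether, at a fixed temperature, every policy class has some basis in which the flow reaches accuracy $\delta$ in time polynomial in $p$ and $1/\delta$.

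\end{document}
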